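\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}_{\geq 0}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\IT}{\mathcal{I}_T}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\ot}{^{\otimes t}}

\title{Infinitely divisible privacy and the Blackwell order\\ every closed semigroup is a set of dominance times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $f$-differential privacy a guarantee is a trade-off function, and $f$ implies $g$ when $f\geq g$. Pandey, Maleki and Kulkarni \cite{PMK} proposed the infinitely divisible trade-off functions, which arise as limits of long compositions, as baseline guarantees. Such a curve can be composed with itself for any real time $t\geq0$, which raises a question: \textit{at which times is $f\ot\geq g\ot$?} For two Gaussian curves, or two Poisson curves, the answer is always or never.

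We determine all possible answers. The set of such times is a closed additive semigroup, and we prove that \textit{every} closed additive semigroup in $[0,\infty)$ occurs. For instance, one guarantee can imply another at all integer times and be incomparable with it at all other times. The curves can be symmetric and arbitrarily close to Gaussian curves, with finite R\'enyi divergences that favour $f$ by any prescribed factor at every order. We also show that every cofinite semigroup of integers occurs for mechanisms with finitely many outputs. This classifies the sets of sample sizes at which one member of a generic pair of bounded experiments Blackwell dominates the other. Finally, for symmetric infinitely divisible curves with finite R\'enyi divergences and different largest jumps, we prove that a ranking valid at one positive time is valid at all large times.
\end{abstract}

\section{Introduction, earlier work, and our contributions}

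A dataset is seldom queried only once, so a privacy guarantee has to be understood together with its compositions. The $f$-DP framework of Dong, Roth and Su \cite{DRS} describes a guarantee by the optimal error curve $f$ of a binary testing problem. Composition is a tensor product of curves, and comparison is the pointwise order, which coincides with Blackwell's order on experiments \cite{Blackwell}. If $f\geq g$, then every $f$-DP mechanism is $g$-DP.

Pandey, Maleki and Kulkarni \cite{PMK} studied the class $\IT$ of infinitely divisible trade-off functions, which contains the Gaussian and Poisson limits of compositions. A curve $f\in\IT$ has powers $f\ot$ for all real $t\geq 0$. One can read $f\ot$ as the guarantee of a service that has answered a steady stream of small queries for time $t$. Within Gaussian privacy, two such services are ranked once and for all. We ask how their ranking can depend on $t$ in the larger class $\IT$.

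\subsection{From a single comparison to comparison under composition}

Two incomparable experiments may become comparable when both are repeated; examples are due to Torgersen \cite{Torgersen} and Azrieli \cite{Azrieli}. The same effect was found for majorization of tensor powers by Bandyopadhyay, Roychowdhury and Sen \cite{BRS}. A ranking can also be lost again when one more copy is added. See Leung and Smolin \cite{LS} for majorization, and Aubrun and Nechita \cite{AN} for stochastic dominance of random walks.

The main general result is that of Mu, Pomatto, Strack and Tamuz \cite{MPST}. For a generic pair of binary experiments with bounded log-likelihood ratios, dominance for all large sample sizes is equivalent to a strict ordering of all R\'enyi divergences. They also treat some unbounded pairs under further hypotheses. There are versions for several states \cite{FFHT} and for sequential sampling \cite{LL}. These theorems concern what happens eventually. To our knowledge, the sets of sample sizes at which dominance can hold have not been determined, even for experiments with finitely many outcomes, and the question has not been posed in continuous time.

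\subsection{Our contribution: the times at which a ranking holds}

For $f,g\in\IT$ let $\cD(f,g)=\{t\geq0: f\ot\geq g\ot\}$. Throughout, a \emph{semigroup} is a subset of $[0,\infty)$ that contains $0$ and is closed under addition.

\begin{itemize}
\item \textbf{A complete classification.} The sets $\cD(f,g)$ are exactly the closed semigroups (Theorem \ref{thm:main}). Outside the prescribed set, the ranking can be made to fail by more than any constant shift in $\ve$ and any constant factor in $\delta$.

\item \textbf{No R\'enyi margin prevents reversals.} The classification is unchanged if all R\'enyi divergences are required to be finite, with those of $g$ at least $\Lambda$ times those of $f$, for any fixed $\Lambda$. So the large sample criterion of \cite{MPST} does not extend to $\IT$, even with an arbitrary margin.

\item \textbf{Mechanisms with finitely many outputs.} Every semigroup of integers is the set of $n$ with $f^{\otimes n}\geq g^{\otimes n}$ for some pair of curves. In the generic bounded setting of \cite{MPST}, the possible sets are exactly $\{0\}$ and the cofinite semigroups, and finitely many outputs suffice (Theorem \ref{thm:finite}). Every cofinite semigroup also occurs for majorization (Corollary \ref{cor:maj}).

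\item \textbf{A condition under which the ranking settles.} For symmetric curves in $\IT$ with finite R\'enyi divergences and different largest jumps, the R\'enyi criterion is valid (Theorem \ref{thm:settle}).
\end{itemize}

\section{Ranking Infinitely Divisible Guarantees: Definitions and Motivations}

\subsection{Basics of trade-off functions and privacy profiles}

All pairs $(P,Q)$ that we construct are mutually absolutely continuous, and we state the standard facts of this subsection for such pairs; see \cite{DRS}. The trade-off function $f=T(P,Q)$ gives the least type II error $f(\alpha)$ among tests of $P$ against $Q$ of level $\alpha$. Its \emph{loss} $L_f$ is a random variable with the law of $\log\frac{dQ}{dP}$ under $Q$. This law and $f$ determine each other. The \emph{profile} of $f$ is
\begin{equation}\label{eq:profile}
\delta_f(\ve)=\sup_H\{Q(H)-e^{\ve}P(H)\}=\e\big(1-e^{\ve-L_f}\big)_+,\qquad \ve\in\R .
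\end{equation}
It is continuous and nonincreasing, and $1-e^\ve\leq\delta_f(\ve)\leq\pr(L_f>\ve)$. By convex duality, $1-f(\alpha)=\inf_\ve\{\delta_f(\ve)+e^\ve\alpha\}$, and
\[
f\geq g\quad\Longleftrightarrow\quad \delta_f(\ve)\leq\delta_g(\ve)\text{ for all }\ve\in\R .
\]

\textbf{Products and inverses.} For $g=T(P',Q')$, set $f\otimes g=T(P\otimes P',Q\otimes Q')$ and $f^{-1}=T(Q,P)$. Both operations preserve the order, and the loss of a product is the independent sum of the losses. The number $\delta_g(0)$ is the total variation distance between $P'$ and $Q'$. Replacing $Q\otimes Q'$ by $Q\otimes P'$ changes probabilities by at most this amount, so
\begin{equation}\label{eq:tv}
\delta_f\leq\delta_{f\otimes g}\leq\delta_f+\delta_g(0),\qquad \|f\otimes g-f\|_\infty\leq\delta_g(0).
\end{equation}
Taking complements in \eqref{eq:profile} gives
\begin{equation}\label{eq:reflect}
\delta_f(-\ve)=1-e^{-\ve}+e^{-\ve}\delta_{f^{-1}}(\ve).
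\end{equation}
Hence \emph{symmetric} curves, those with $f=f^{-1}$, need only be compared at $\ve\geq0$. We write $\bar f=f\otimes f^{-1}$, which is always symmetric.

\textbf{R\'enyi divergences.} Let $K_f(\theta)=\log\e e^{\theta L_f}$. Then $K_f(0)=K_f(-1)=0$ and $K_{f^{-1}}(\theta)=K_f(-1-\theta)$. The R\'enyi divergence of order $p>0$ is $\Ren_p(f)=K_f(p-1)/(p-1)$, with $\Ren_1(f)=K_f'(0)$. Call $f$ \emph{light} if $K_f$ is finite on $\R$, that is, if all R\'enyi divergences are finite in both directions. A light curve is determined by $K_f$. We will need the following standard strict form of data processing.

\begin{lemma}\label{lem:strict}
If $f\neq g$ are light and $f\geq g$, then $\Ren_p(f)<\Ren_p(g)$ for all $p>0$.
\end{lemma}
\begin{proof}
For $\theta>0$, Fubini's theorem and \eqref{eq:profile} give
\[
e^{K_g(\theta)}-e^{K_f(\theta)}=\theta(\theta+1)\int_\R e^{\theta\ve}\big(\delta_g(\ve)-\delta_f(\ve)\big)\,d\ve .
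\]
By lightness and \eqref{eq:reflect}, $\delta_g-\delta_f$ decays faster than every exponential at both ends. Both sides are therefore entire in $\theta$, and the identity holds on $\R$. The integral is strictly positive. This gives the claim for $p\neq1$, and differentiation at $\theta=0$ gives it for $p=1$.
\end{proof}

\subsection{Real powers, the dominance set, and motivation}

Following \cite{PMK}, $\IT$ consists of the curves $T(P,Q)$ in which $P$ is an infinitely divisible law on $\R$ and $dQ=e^x\,dP$ is a probability measure. The convolution powers of such a $P$ satisfy $\int e^x dP^{*t}=1$ \cite[Theorem 25.17]{Sato}.

\begin{definition}[Dominance set]
For $f=T(P,Q)\in\IT$ as above and $t\geq0$, let $f\ot=T(P^{*t},e^xP^{*t})$. The \emph{dominance set} of $f,g\in\IT$ is $\cD(f,g)=\{t\geq0:f\ot\geq g\ot\}$.
\end{definition}

The loss of $f\ot$ is the value $L_f(t)$ of a L\'evy process, and $f^{\otimes s}\otimes f\ot=f^{\otimes(s+t)}$.

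\begin{lemma}\label{lem:necessary}
$\cD(f,g)$ is a closed semigroup. A closed semigroup $S\neq[0,\infty)$ has $0$ as an isolated point.
\end{lemma}
\begin{proof}
Additivity follows from the monotonicity of $\otimes$. A L\'evy process is continuous in law, so $t\mapsto\delta_{f\ot}(\ve)$ is continuous by \eqref{eq:profile}. This gives closedness. If $S$ has arbitrarily small positive elements, their multiples are dense in $[0,\infty)$.
\end{proof}

\textbf{Gaussian and Poisson examples.} For $G_\mu=T(N(0,1),N(\mu,1))$ we have $G_\mu\ot=G_{\mu\sqrt t}$, so the ranking of two Gaussian curves does not depend on $t>0$. Now write $P(\lambda)$ for the Poisson law, and let $f=T(P(\lambda_1),P(\lambda_2))$ and $g=T(P(\mu_1),P(\mu_2))$ with $\lambda_1<\lambda_2$. By thinning and superposition, $f\geq g$ whenever $\lambda_2-\lambda_1\leq\mu_2-\mu_1$ and $\lambda_2/\lambda_1\leq\mu_2/\mu_1$ \cite{PMK}. These conditions are also necessary: let $\theta\to\pm\infty$ in $K_f\leq K_g$, where $K_f(\theta)=\lambda_2((\lambda_2/\lambda_1)^\theta-1)-\theta(\lambda_2-\lambda_1)$. They are unchanged when all four means are multiplied by $t$. So here too $\cD(f,g)$ is $\{0\}$ or $[0,\infty)$. We will see that products of Poisson curves behave very differently.

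\subsection{Trade-off functions from power series}

Let $a(z)=\sum_k a_kz^k$ be entire, with $a_0=1$ and $a_k\geq0$. For $r>0$ let $\pi_{a,r}(k)=a_kr^k/a(r)$ be the associated power series distribution on $\Z$. For $h>0$ define
\[
F(a;r,h)=T\big(\pi_{a,re^{-h}},\,\pi_{a,r}\big).
\]
The log-likelihood ratio at the outcome $k$ is
\begin{equation}\label{eq:llr}
kh-\log\frac{a(r)}{a(re^{-h})}\ \in\ [\,kh-\log a(r),\ kh\,].
\end{equation}
In a product of two such experiments with the same $r$ and $h$, the sum of the outcomes is sufficient. Also, the outcome $0$ contributes nothing to the profile at $\ve=0$. Hence
\begin{equation}\label{eq:mult}
F(a;r,h)\otimes F(b;r,h)=F(ab;r,h),\qquad \delta_{F(a;r,h)}(0)\leq1-\frac1{a(r)}\leq\log a(r).
\end{equation}

\textbf{The infinitely divisible case.} Let $A(z)=\sum_{j\geq1}A_jz^j$ be a polynomial with $A_j\geq0$. Then $F=F(e^A;r,h)$ is the product of the Poisson curves $T(P(A_jr^je^{-jh}),P(A_jr^j))$. It is a light member of $\IT$, with $F\ot=F(e^{tA};r,h)$ and
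\begin{equation}\label{eq:Ksecond}
K_F''(\theta)=h^2\sum_j j^2A_j\,(re^{\theta h})^j .
\end{equation}

Call a finite measure $\nu$ on $\R\setminus\{0\}$ \emph{balanced} if $e^{-x}\nu(dx)$ is the reflection of $\nu$. The compound Poisson law $Q$ with L\'evy measure $\nu$ then has the same property, so $C_\nu:=T(e^{-x}Q,Q)$ is a symmetric member of $\IT$. Writing $\|\nu\|$ for the total mass, we have
\begin{equation}\label{eq:Cnu}
C_\nu\otimes C_{\nu'}=C_{\nu+\nu'},\qquad C_\nu\ot=C_{t\nu},\qquad\delta_{C_\nu}(0)\leq\|\nu\|.
\end{equation}
The constants in \eqref{eq:llr} cancel between $F$ and $F^{-1}$. Therefore $\bar F=C_\nu$, where $\nu$ has mass $A_jr^j$ at $jh$ and mass $A_jr^je^{-jh}$ at $-jh$. In particular $\|\nu\|\leq2A(r)$.

\section{Technical results}

Our main result is the converse of Lemma \ref{lem:necessary}.

\begin{theorem}\label{thm:main}
A set $S\subset[0,\infty)$ equals $\cD(f,g)$ for some $f,g\in\IT$ if and only if it is a closed semigroup. Moreover, given such an $S$ and numbers $\mu>0$, $\Lambda>1$ and $\kappa>0$, one can choose $f$ and $g$ symmetric and light, with the following properties.
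\begin{enumerate}
\item[(a)] $\|f-G_\mu\|_\infty\leq\kappa$ and $\|g-G_{\mu\sqrt\Lambda}\|_\infty\leq\kappa$.
\item[(b)] $\Ren_p(g)\geq\Lambda\,\Ren_p(f)>0$ for every $p>0$.
\item[(c)] For every $t\in(0,\infty)\setminus S$ and every $M\geq1$ there is $\ve>0$ with $\delta_{f\ot}(\ve+M)>M\,\delta_{g\ot}(\ve)$.
\end{enumerate}
In particular, $f\ot$ and $g\ot$ are incomparable at every time outside $S$.
\end{theorem}

We first solve a version of the problem for Taylor coefficients, excluding one short interval of times. We then turn the coefficient inequalities into inequalities between profiles. Finally we compose countably many of the resulting curves, placed at widely separated scales of $\ve$.

\subsection{An inequality between Taylor coefficients}

We treat two settings together. In the \emph{continuous} setting, $a=e^A$ and $b=e^B$, where $A,B$ are polynomials with nonnegative coefficients and no constant term, and times are positive reals. In the \emph{discrete} setting, $a,b$ are polynomials with nonnegative coefficients and constant term $1$, and times are positive integers. In both, $a_k(t)$ and $b_k(t)$ denote the coefficients of $z^k$ in $a(z)^t$ and $b(z)^t$.

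\begin{definition}[Separation]
Let $E$ and $I$ be compact sets of times, and let $M\geq1$. The pair $(a,b)$ \emph{separates $E$ from $I$ with factor $M$}, at a degree $d\geq1$, if
\begin{align}
b_k(t)&\geq2a_k(t)&&\text{for all }k\geq1,\ t\in E,\label{eq:S1}\\
a_d(t)&>M\,b_d(t)&&\text{for all }t\in I.\label{eq:S2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:poly}
Let $S$ be a closed semigroup, $E\subset S\setminus\{0\}$ a nonempty compact set, $\tau\in(0,\infty)\setminus S$, and $M,\Lambda\geq1$. There are positive integers $N,q$ and a polynomial $B$ with nonnegative integer coefficients, $B(0)=0$ and $B'(0)\geq1$, such that for $A(z)=Nz^{q+1}$ the pair $(e^A,e^B)$ separates $E$ from a compact neighbourhood of $\tau$ with factor $M$. In addition,
\begin{equation}\label{eq:margin}
B(z)\geq\Lambda(q+1)^2A(z)\qquad\text{for all }z\geq0 .
\end{equation}
\end{lemma}

\textbf{Intuition.} The series $e^{tA}$ takes steps of length $q+1$ at rate $N$. We give $e^{tB}$ steps of length $q$ at the same rate, together with corrections, whose length $j$ must be either small or close to $NS$. Matching $k$ long steps by $m$ short ones needs a correction $j=k+q(k-m)$. If $k$ is far from the mode $Nt$, there is room to move $m$ towards the mode until $j$ is allowed. If $k$ is at the mode, only $m\approx k$ carries enough weight. That forces $j\approx Nt$, so $t$ must be close to $S$.

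\begin{proof}
\emph{Construction.} For $0<\eta<1/2$ put $S_\eta=\{\lambda s:s\in S,\ |\lambda-1|\leq\eta\}$. This set is closed. It is a semigroup, because $\lambda s+\lambda's'$ is $s+s'$ times a weighted average of $\lambda$ and $\lambda'$. Since $S$ is closed, we can fix $\eta$ with $\tau\notin S_\eta$. Let
\[
\rho=\operatorname{dist}(\tau,S_\eta)>0,\qquad t_-=\min E,\qquad t_+=\max E,\qquad q=\lceil2/\eta\rceil,\qquad w=\lceil2/t_-\rceil .
\]
Let $N$ be a large integer; in particular $\eta Nt_-\geq q$ and $N\tau\geq1$. Set $k_0=\lfloor N\tau\rfloor$ and $d=(q+1)k_0$, and define
\[
\Gamma=\{1,\dots,q\}\cup\{1\leq j\leq d:\ j/N\in S_\eta\},
\]
\[
B(z)=Nz^q+w\sum_{j\in\Gamma}z^j+W\sum_{l=k_0+1}^{2k_0+1}z^{(q+1)l}.
\]
The integer $W$ is chosen after $N$, so large that $t_-W\geq2(Nt_+)^{2k_0+1}$ and that \eqref{eq:margin} holds. The latter is possible because the term $wz$ gives \eqref{eq:margin} near $z=0$, and the last sum gives it for all other $z$ when $W$ is large.

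Put $\omega_t(k)=(Nt)^k/k!$. The only nonzero coefficients of $e^{tA}$ are $a_{(q+1)k}(t)=\omega_t(k)$. Since $\omega_t(k)/\omega_t(k-1)=Nt/k$,
\begin{equation}\label{eq:unimodal}
\omega_t(m)\geq\omega_t(k)\quad\text{whenever the integer $m$ lies between $k$ and $Nt$, endpoints included.}
\end{equation}

\emph{Proof of \eqref{eq:S1}.} Fix $t\in E$, and first let $1\leq k\leq k_0$. It suffices to find an integer $m$ between $k$ and $Nt$ for which
\[
j:=(q+1)k-qm=k+q(k-m)
\]
belongs to $\Gamma$. Indeed, \eqref{eq:unimodal} then gives $b_{(q+1)k}(t)\geq\omega_t(m)\,tw\geq2\omega_t(k)$. The requirement $j\leq d$ is automatic. There are three cases.
\begin{enumerate}
\item If $k<(1-\eta)Nt$, take $m=k+\lfloor(k-1)/q\rfloor$. Then $k\leq m\leq(1+\eta)k\leq Nt$ and $j\in\{1,\dots,q\}$.
\item If $(1-\eta)Nt\leq k\leq(1+\eta)Nt$, take $m=k$. Then $j=k$ and $j/N\in S_\eta$.
\item If $k>(1+\eta)Nt$, let $l=\lceil k/(Nt)\rceil$. Let $j$ be the least integer with $j\geq lNt$ and $j\equiv k\pmod q$, and take $m=k-(j-k)/q$. Since $lNt\leq j<lNt+q\leq(1+\eta)lNt$ and $lt\in S$, we have $j/N\in S_\eta$. Moreover $0\leq j-k<Nt+q\leq2Nt$, so $k\geq m>k-\eta Nt>Nt$.
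\end{enumerate}
Now let $k>k_0$. Then $k$ is a sum of $i=\lfloor k/(k_0+1)\rfloor$ integers from $[k_0+1,2k_0+1]$, and $1\leq i\leq k\leq i(2k_0+1)$. By the choice of $W$,
\[
b_{(q+1)k}(t)\geq\frac{(tW)^i}{i!}\geq\frac{2(Nt_+)^k}{k!}\geq2\omega_t(k).
\]

\emph{Proof of \eqref{eq:S2}.} The coefficients are continuous in $t$, so it is enough to treat $t=\tau$. The terms of $B$ containing $W$ have degree larger than $d$. Thus
\begin{equation}\label{eq:split}
b_d(\tau)=\sum_{qm+i+j=d}\omega_\tau(m)\,x_i\,y_j,
\end{equation}
where
\[
\sum_ix_iz^i=\exp\big(\tau w(z+\dots+z^q)\big),\qquad \sum_jy_jz^j=\exp\Big(\tau w\sum_{l\in\Gamma,\ l>q}z^l\Big).
\]
The $x_i$ do not depend on $N$, and $X:=\sum_i2^ix_i<\infty$. By Lemma \ref{lem:necessary}, $s_0=\min(S\setminus\{0\})$ is positive. Every $l\in\Gamma$ with $l>q$ is at least $Ns_0/2$. A sum of such numbers that does not exceed $d$ has at most $n_0=\lceil2(q+1)\tau/s_0\rceil$ terms. Hence
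\[
\sum_{j\leq d}y_j\leq\sum_{n\leq n_0}\frac{(\tau wd)^n}{n!}\leq(1+\tau wd)^{n_0},
\]
which grows polynomially in $N$.

If $y_j\neq0$, then $j/N\in S_\eta$, so $|j-k_0|\geq\rho N-1$. In \eqref{eq:split} we have $j-k_0=q(k_0-m)-i$. For large $N$, every nonzero term therefore satisfies
\[
i\geq\rho N/3\qquad\text{or}\qquad|m-k_0|\geq\rho N/(3q).
\]
The function $\omega_\tau$ is largest at $k_0$. In the second case, $\omega_\tau(m)\leq e^{-cN}\omega_\tau(k_0)$ for some $c>0$ independent of $N$. Indeed, on the way from $k_0$ to $m$ all successive ratios are at most $1$, and those in the second half of the way are bounded by a constant less than $1$. Since $(i,j)$ determines $m$, and $a_d(\tau)=\omega_\tau(k_0)$, we obtain
\[
\frac{b_d(\tau)}{a_d(\tau)}\leq X\,(1+\tau wd)^{n_0}\big(2^{-\rho N/3}+e^{-cN}\big).
\]
This is less than $1/M$ for large $N$.
\end{proof}

\subsection{From coefficients to the Blackwell order}

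The next lemma turns separation into a statement about curves. The reversal it produces survives composition with any light curves fixed in advance, however strongly those curves favour the opposite ranking.

\begin{lemma}\label{lem:transfer}
In either setting, suppose that $(a,b)$ separates $E$ from $I$ with factor $M$ at degree $d$. Let $f_0,g_0$ be light curves, belonging to $\IT$ in the continuous setting. Fix $s>0$, and put
\[
r=e^{-sh},\qquad u=F(a;r,h),\qquad v=F(b;r,h+\log2),\qquad \ve_*=(d-\tfrac12)h .
\]
Then for all sufficiently large $h$ we have $u\ot\geq v\ot$ for every $t\in E$, and
\begin{equation}\label{eq:gap}
\inf_{t\in I}\Big\{\delta_{(f_0\otimes\bar u)\ot}(\ve_*+M)-M\,\delta_{(g_0\otimes\bar v)\ot}(\ve_*)\Big\}>0 .
\end{equation}
\end{lemma}

\begin{proof}
As $h\to\infty$, both $a(r)^t$ and $b(r)^t$ tend to $1$ uniformly on $E\cup I$. Assume that they are at most $2$ there.

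Let $t\in E$, and compare the outcome $k\geq1$ in the experiments $u\ot=F(a^t;r,h)$ and $v\ot=F(b^t;r,h+\log 2)$. By \eqref{eq:S1},
\[
\pi_{b^t,r}(k)\geq\tfrac12b_k(t)r^k\geq a_k(t)r^k\geq\pi_{a^t,r}(k).
\]
By \eqref{eq:llr}, its log-likelihood ratio is at most $kh$ in $u\ot$, and at least $k(h+\log2)-\log2\geq kh$ in $v\ot$. So for every $\ve$, this outcome contributes at least as much to $\delta_{v\ot}(\ve)$ as to $\delta_{u\ot}(\ve)$ in \eqref{eq:profile}.

If $\ve$ is at least the log-likelihood ratio of the outcome $0$ in $u\ot$, that outcome contributes nothing to $\delta_{u\ot}(\ve)$, and hence $\delta_{u\ot}(\ve)\leq\delta_{v\ot}(\ve)$. For smaller $\ve$, the loss of $u\ot$ always exceeds $\ve$, so $\delta_{u\ot}(\ve)=1-e^\ve\leq\delta_{v\ot}(\ve)$. Thus $u\ot\geq v\ot$.

Now let $t\in I$; all error terms below are uniform on $I$. Discarding factors by \eqref{eq:tv} and keeping only the outcome $d$, we get
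\begin{equation}\label{eq:lower}
\delta_{(f_0\otimes\bar u)\ot}(\ve_*+M)\geq\frac{a_d(t)r^d}{a(r)^t}\big(1-2e^{M-h/2}\big)=\big(a_d(t)+o(1)\big)r^d .
\end{equation}
The loss of $(g_0\otimes v\otimes v^{-1})\ot$ is a sum of three terms. The first is the loss $V$ of $g_0\ot$. By \eqref{eq:llr}, the second is at most $J(h+\log2)$ with $J\sim\pi_{b^t,r}$, and the third is at most $\log2$. If $J\leq d-1$ and $V\leq h/4$, the sum is at most $(d-\frac34)h+d\log2$, which is below $\ve_*$ for large $h$. Markov's inequality with $\theta=4s(d+1)$ now gives
\begin{align}
\delta_{(g_0\otimes\bar v)\ot}(\ve_*)&\leq\pr(J\geq d)+\pr(V>h/4)\notag\\
&\leq b_d(t)r^d+b(1)^tr^{d+1}+e^{tK_{g_0}(\theta)}r^{d+1}=\big(b_d(t)+o(1)\big)r^d.\label{eq:upper}
\end{align}
By \eqref{eq:S2} and compactness, $a_d-Mb_d$ has a positive minimum on $I$. So \eqref{eq:lower} and \eqref{eq:upper} imply \eqref{eq:gap}.
\end{proof}

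\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Lemma \ref{lem:necessary}. Put $f_0=G_\mu$ and $g_0=G_{\mu\sqrt\Lambda}$. If $S=[0,\infty)$, these two curves work. Assume from now on that $S\neq[0,\infty)$.

\emph{Step 1: choosing the polynomials.} For $\tau\in(0,\infty)\setminus S$, the set $S'=S\cup[\tau+1,\infty)$ is a closed semigroup that omits $\tau$. The set $E=S'\cap(0,2\tau+2]$ is compact by Lemma \ref{lem:necessary}. Every positive element of $S'$ is a finite sum of elements of $E$, since any $t\geq\tau+1$ can be cut into equal parts lying in $[\tau+1,2\tau+2]$.

Apply Lemma \ref{lem:poly} to $S'$, $E$, $\tau$ and each integer $M\geq1$. For fixed $M$, countably many of the resulting neighbourhoods cover $(0,\infty)\setminus S$. Listing these for all $M$ gives a sequence $(A_i,B_i,E_i,I_i,M_i)_{i\geq1}$ with the following properties. The pair $(e^{A_i},e^{B_i})$ separates $E_i$ from $I_i$ with factor $M_i$. The semigroup generated by $E_i$ contains $S$. Each time outside $S$ belongs to sets $I_i$ with arbitrarily large $M_i$.

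\emph{Step 2: choosing the scales.} Suppose that light curves $f_{i-1},g_{i-1}\in\IT$ have been defined. Apply Lemma \ref{lem:transfer} to them and to $(e^{A_i},e^{B_i})$, with $s=i+1$ and a large $h$. Call the resulting curves $u_i,v_i$, the threshold $\ve_i$, and the infimum in \eqref{eq:gap} $\gamma_i>0$. Write $\bar u_i=C_{\nu_i}$ and $\bar v_i=C_{\nu_i'}$, and set
\[
f_i=f_{i-1}\otimes\bar u_i,\qquad g_i=g_{i-1}\otimes\bar v_i .
\]
We take $h$ so large that, in addition,
\begin{gather}
\|\nu_i\|+\|\nu_i'\|\leq2^{-i}\min\Big\{\kappa,\ \min_{1\leq l<i}\frac{\gamma_l}{M_l\max I_l}\Big\},\label{eq:small}\\
K''_{v_i}\leq2^{-i}\ \text{ on }(-\infty,i],\qquad\qquad K''_{v_i}\geq\Lambda K''_{u_i}\ \text{ on }\R.\label{eq:curv}
\end{gather}
Condition \eqref{eq:small} holds for large $h$ because $r\to0$. For \eqref{eq:curv} we use \eqref{eq:Ksecond}. If $\theta\leq i$, then $re^{\theta(h+\log2)}\leq2^ie^{-h}$, so $K''_{v_i}(\theta)=O(h^2e^{-h})$ uniformly in $\theta$. For the second inequality, write $A_i(z)=Nz^{q+1}$ and put $z=re^{\theta h}$. If $\theta\geq0$, then \eqref{eq:margin} gives
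\[
K''_{v_i}(\theta)\geq h^2B_i(z)\geq\Lambda(q+1)^2h^2A_i(z)=\Lambda K''_{u_i}(\theta).
\]
If $\theta<0$ and $h\geq\log 2$, the linear term of $B_i$ gives $K''_{v_i}(\theta)\geq h^2re^{2\theta h}$, whereas $K''_{u_i}(\theta)\leq N(q+1)^2h^2r^2e^{2\theta h}$. The ratio exceeds $\Lambda$ once $r$ is small.

\emph{Step 3: the limit.} By \eqref{eq:small}, $\nu=\sum_i\nu_i$ and $\nu'=\sum_i\nu'_i$ are balanced measures of mass at most $\kappa$. Define
\[
f=f_0\otimes C_\nu,\qquad g=g_0\otimes C_{\nu'} .
\]
These are symmetric members of $\IT$, and (a) follows from \eqref{eq:tv} and \eqref{eq:Cnu}.

We have $\int x^2e^{\theta x}\nu_i'(dx)=K''_{v_i}(\theta)+K''_{v_i}(-1-\theta)$, and similarly for $\nu_i$. By \eqref{eq:curv}, these quantities are summable over $i$ for each $\theta$, so $f$ and $g$ are light. By \eqref{eq:curv} again, and since $K''_{g_0}=\Lambda K''_{f_0}$, the function $K_g-\Lambda K_f$ is convex. It vanishes at $-1$ and $0$. It is therefore nonpositive on $[-1,0]$ and nonnegative on $[0,\infty)$, with a nonnegative derivative at $0$. As $\Ren_p(f)\geq\Ren_p(G_\mu)>0$, this proves (b).

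The semigroup $\cD(u_i,v_i)$ contains $E_i$, and hence contains $S$. Inverses and products preserve the order, so $f_i\ot\geq g_i\ot$ for all $i$ and all $t\in S$. By \eqref{eq:tv} and \eqref{eq:Cnu}, these curves converge uniformly to $f\ot$ and $g\ot$. Thus $S\subset\cD(f,g)$.

Finally, let $t\notin S$ and $M\geq1$, and choose $l$ with $t\in I_l$ and $M_l\geq M$. By \eqref{eq:small}, $M_l\,t\sum_{i>l}\|\nu_i'\|\leq\gamma_l/2$. Using \eqref{eq:tv} twice,
\[
M\delta_{g\ot}(\ve_l)\leq M_l\,\delta_{g_l\ot}(\ve_l)+\frac{\gamma_l}2<\delta_{f_l\ot}(\ve_l+M_l)\leq\delta_{f\ot}(\ve_l+M).
\]
This proves (c), and shows that $t\notin\cD(f,g)$. The opposite ranking $g\ot\geq f\ot$ is excluded by (b) and Lemma \ref{lem:strict}.
\end{proof}

\textbf{Examples.} With $S=\Z$ we get $f\geq g$, although the roots $f^{\otimes1/n}$ and $g^{\otimes1/n}$ are incomparable for every $n\geq2$. So dividing two ranked budgets into equal parts can destroy the ranking. With $S=2\Z$, the ranking holds after each even number of compositions and fails after each odd number. With $S=\{0\}\cup C\cup[2,\infty)$, the dominance times in $[1,2)$ can form any closed set $C\subset[1,2)$, such as a Cantor set.

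\textbf{A pure DP allowance does not help.} If a curve $c$ has loss bounded by $M\geq1$, then $\delta_{g\ot\otimes c}(\ve+M)\leq\delta_{g\ot}(\ve)$. By (c), for $t\notin S$ even the weaker inequality $f\ot\geq g\ot\otimes c$ fails for every such $c$.

\textbf{Conversion rates.} For nontrivial curves with bounded losses, the best asymptotic rate at which copies of $g$ simulate copies of $f$ is the infimum of the ratios of their R\'enyi divergences \cite{MPST}. For our pair with $S=\Z$, this infimum is at least $\Lambda$, but
\[
\sup\{s/t:\ t>0,\ f^{\otimes s}\geq g\ot\}=1 .
\]
Indeed, the value $1$ is attained. If $f^{\otimes s}\geq g\ot$ with $s>t$, then $\cD(f,g)$ would contain $[nt,ns]$ for every integer $n\geq1$, and hence a half-line.

\subsection{Some consequences for mechanisms with finitely many outputs}

For arbitrary trade-off functions, put $\cD_{\mathbb Z}(f,g)=\{n\in\Z:f^{\otimes n}\geq g^{\otimes n}\}$. Call $(f,g)$ a \emph{generic bounded pair} if both losses are bounded, their essential suprema differ, and their essential infima differ. For such a pair, \cite[Theorem 1]{MPST} states that $\cD_{\mathbb Z}(f,g)$ is cofinite in $\Z$ if and only if $\Ren_p(f)<\Ren_p(g)$ and $\Ren_p(f^{-1})<\Ren_p(g^{-1})$ for all $p>0$.

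\begin{theorem}\label{thm:finite}
\begin{enumerate}
\item The sets $\cD_{\mathbb Z}(f,g)$, over all pairs of trade-off functions, are exactly the semigroups contained in $\Z$.
\item Over generic bounded pairs, they are exactly $\{0\}$ and the cofinite semigroups in $\Z$. Each of these is attained by symmetric curves that come from distributions with positive rational probabilities on finite sets.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part follows from the monotonicity of $\otimes$ and Theorem \ref{thm:main}.

Suppose that a generic bounded pair has some $n\geq1$ in $\cD_{\mathbb Z}(f,g)$. Lemma \ref{lem:strict}, applied to the $n$th powers and to their inverses, gives the strict R\'enyi inequalities. The theorem just quoted then shows that $\cD_{\mathbb Z}(f,g)$ is cofinite.

Conversely, let $S\subset\Z$ be a semigroup with $\Z\setminus S=\{\tau_1,\dots,\tau_m\}$. It has a finite generating set $E\subset S\setminus\{0\}$; let $t_+=\max E$. For each $\tau_i$, apply Lemma \ref{lem:poly} with $M=1$ to obtain $A$, $B$ and a degree $d$. Let $a$ be the Taylor polynomial of $e^A$ of order $d$. Let $b$ be the Taylor polynomial of $e^B$ of order $d$, plus
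\[
2a(1)^{t_+}\sum_{k=d+1}^{(t_++1)d}z^k .
\]
For integer $t$, the coefficients of $a^t$ and $b^t$ up to degree $d$ are those of $e^{tA}$ and $e^{tB}$. For $t\in E$, the polynomial $a^t$ has degree at most $t_+d$ and coefficients at most $a(1)^{t_+}$, while the coefficients of $b^t$ are at least those of $b$. Hence $(a,b)$ separates $E$ from $\{\tau_i\}$ with factor $1$ in the discrete setting.

Start from $f_0=T(\mathrm{Ber}(\frac13),\mathrm{Ber}(\frac23))$ and $g_0=T(\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac34))$, which satisfy $f_0\geq g_0$. For $i=1,\dots,m$, apply Lemma \ref{lem:transfer} with $s=1$ to $f_{i-1},g_{i-1}$ and the $i$th pair $(a,b)$. Put $f_i=f_{i-1}\otimes\bar u$ and $g_i=g_{i-1}\otimes\bar v$, and let $\gamma_i$ be the quantity in \eqref{eq:gap}. Choose $h$ such that $e^h$ is an integer and, using \eqref{eq:mult}, such that $\delta_{\bar v^{\otimes\tau_l}}(0)\leq2^{-i}\gamma_l$ for all $l<i$.

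The semigroup $\cD_{\mathbb Z}(f_m,g_m)$ contains $E$, and hence $S$. By \eqref{eq:tv}, the factors added after stage $l$ reduce the gap $\gamma_l$ by at most half, so $\tau_l\notin\cD_{\mathbb Z}(f_m,g_m)$. All supports are finite and all probabilities are rational. By \eqref{eq:llr}, the largest losses of $\bar u$ and $\bar v$ are $h\deg a$ and $(h+\log2)\deg b$, and the second is larger. The same ordering holds for $f_0$ and $g_0$. Since the curves are symmetric, $(f_m,g_m)$ is a generic bounded pair. Finally, $\cD_{\mathbb Z}(g_0,f_0)=\{0\}$.
\end{proof}

For probability vectors $x,y$ of the same length, write $x\prec y$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most the corresponding sum for $y$.

\begin{corollary}\label{cor:maj}
For every cofinite semigroup $S\subset\Z$ there are probability vectors $x,y$, with positive entries and the same finite length, such that $x^{\otimes n}\prec y^{\otimes n}$ if and only if $n\in S$.
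\end{corollary}
\begin{proof}
Take the finite experiments of Theorem \ref{thm:finite}, and let $N$ be a common denominator of their null probabilities. Split each outcome of null probability $j/N$ uniformly at random into $j$ outcomes. This does not change the curves, and represents them as $T(U,x)$ and $T(U,y)$, with $U$ uniform on $N$ points. By the Neyman--Pearson lemma, $1-T(U,x)(k/N)$ is the sum of the $k$ largest entries of $x$, and the curve is linear between these points. The same applies to $y$ and to all tensor powers.
\end{proof}

By Nielsen's theorem \cite{Nielsen}, a bipartite pure state with squared Schmidt coefficients $x$ can be converted to one with squared Schmidt coefficients $y$, by local operations and classical communication, exactly when $x\prec y$. So the numbers of copies at which such a conversion is possible can form any cofinite semigroup. This extends the examples of \cite{BRS,LS}.

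\section{When the ranking settles}

The curves in Theorem \ref{thm:main} have jumps of unbounded size when $S\neq[0,\infty)$, and their reversals occur at large $\ve$ and very small $\delta$. We now show that late reversals can only occur far out in the tail, and that they disappear when the largest jumps of the two curves differ.

For $f\in\IT$, let $\sigma_f^2$ and $\nu_f$ be the Gaussian variance and the L\'evy measure of $L_f$. Define the \emph{largest jump} of $f$ as $\ell(f)=\inf\{x\geq0:\nu_f((x,\infty))=0\}\in[0,\infty]$.

\begin{theorem}\label{thm:settle}
Let $f\neq g$ be symmetric light members of $\IT$, neither equal to $\alpha\mapsto1-\alpha$. Consider the condition
\begin{equation}\label{eq:renyi}
\Ren_p(f)<\Ren_p(g)\quad\text{for all }p>0 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:renyi} fails, then $\cD(f,g)=\{0\}$.
\item If \eqref{eq:renyi} holds, then for each $C>0$ there is $t_0$ such that $\delta_{f\ot}(\ve)\leq\delta_{g\ot}(\ve)$ whenever $t\geq t_0$ and $0\leq\ve\leq Ct$.
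\item If \eqref{eq:renyi} holds and $\ell(f)\neq\ell(g)$, then $\cD(f,g)$ contains a half-line.
\end{enumerate}
\end{theorem}

The proof of the second part follows the large deviation method of \cite{AN,MPST}. The third part needs a separate tail estimate, because the losses here are unbounded.

\begin{proof}
The first part is Lemma \ref{lem:strict} applied to $f\ot$ and $g\ot$. Now assume \eqref{eq:renyi}. It says that $K_f<K_g$ on $(0,\infty)$, that $K_f>K_g$ on $(-1,0)$, and that $k_f:=K_f'(0)<K_g'(0)=:k_g$.

\emph{Second part.} A nondegenerate infinitely divisible law has unbounded support, and the loss of a symmetric curve has symmetric support. Hence $K_f'$ is an increasing bijection of $\R$, and $K_f'(-1/2)=0$. The rate function $K_f^*(x)=\sup_\theta\{\theta x-K_f(\theta)\}$ is finite and continuous, and vanishes only at $k_f$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives $\pr(L_f(t)/t\in O)\geq e^{-tK_f^*(x)-o(t)}$ for every open set $O$ and every $x\in O$. The same statements hold for $g$.

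Profiles are nonincreasing and $[0,C]$ is compact. So it suffices to find, for each $x\geq0$, some $\eta>0$ such that
\begin{equation}\label{eq:local}
\delta_{f\ot}((x-\eta)t)\leq\delta_{g\ot}((x+\eta)t)\quad\text{for all large }t .
\end{equation}
If $k_f<x<k_g$ and $\eta$ is small, the two sides tend to $0$ and $1$ by the law of large numbers.

If $x\geq k_g$, the supremum defining $K_g^*(x)$ is attained at some $\theta\geq0$. Then $K_g^*(x)<K_f^*(x)$: for $\theta>0$ because $K_f(\theta)<K_g(\theta)$, and for $\theta=0$ because $x\neq k_f$. Choose $\eta$ with $x-\eta>k_f$ and $K_g^*(x+2\eta)<K_f^*(x-\eta)$. By Chernoff's bound, the left side of \eqref{eq:local} is at most $e^{-tK_f^*(x-\eta)}$. The right side is at least
\[
\tfrac12\,\pr\big(L_g(t)>(x+\eta)t+\log2\big)\geq e^{-tK_g^*(x+2\eta)-o(t)} .
\]

If $0\leq x\leq k_f$, the supremum defining $K_f^*(x)$ is attained at some $\theta\in[-1/2,0]$. There is $\beta\in(-1,0)$ with $\beta x-K_g(\beta)>K_f^*(x)$. Indeed, take $\beta=\theta$ if $\theta<0$; if $\theta=0$, take $\beta$ close to $0$ and use $x<k_g$. Since $1-\delta_{g\ot}(\ve)=\e\min(1,e^{\ve-L_g(t)})\leq\e e^{\beta(L_g(t)-\ve)}$, we have
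\begin{align*}
1-\delta_{g\ot}((x+\eta)t)&\leq e^{-t(\beta(x+\eta)-K_g(\beta))},\\
1-\delta_{f\ot}((x-\eta)t)&\geq\pr\big(L_f(t)<(x-\eta)t\big)\geq e^{-tK_f^*(x-2\eta)-o(t)} .
\end{align*}
This gives \eqref{eq:local} for small $\eta$.

\emph{Third part.} The L\'evy--Khintchine formula gives $K_f''(\theta)=\sigma_f^2+\int x^2e^{\theta x}\nu_f(dx)$. If $\ell(f)>\ell(g)$, then $K_f(\theta)>K_g(\theta)$ for large $\theta$, contrary to \eqref{eq:renyi}. So we can choose $\ell(f)<\ell_1<\ell_2<\ell(g)$. There is a constant $c$ with $K_f(\theta)\leq ce^{\ell_1\theta}$ for $\theta\geq0$. Chernoff's bound at $\theta=(\log x)/\ell_1$ yields
\begin{equation}\label{eq:farupper}
\delta_{f\ot}(xt)\leq\exp\Big(-t\Big[\frac{x\log x}{\ell_1}-cx\Big]\Big),\qquad x\geq1 .
\end{equation}
Let $\lambda=\nu_g([\ell_2,\infty))>0$. Removing the jumps of size at least $\ell_2$ gives $L_g(t)\geq\ell_2J+L'(t)$, where $J\sim P(\lambda t)$ and $L'$ is an independent L\'evy process of finite variance. By Chebyshev's inequality there is $c'>0$ with $\pr(L'(t)\geq\log2-c't)\geq1/2$ for all $t\geq1$. Put $j=\lceil(x+c')t/\ell_2\rceil$. Then $j/t=x/\ell_2+O(1)$ uniformly in $t\geq1$, and
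\begin{equation}\label{eq:farlower}
\delta_{g\ot}(xt)\geq\frac14\pr(J=j)\geq\frac14e^{-\lambda t}\Big(\frac{\lambda t}{j}\Big)^j=\exp\Big(-t\Big[\frac{x\log x}{\ell_2}+O(x)\Big]\Big)
\end{equation}
as $x\to\infty$, again uniformly in $t\geq1$. Since $\ell_1<\ell_2$, \eqref{eq:farupper} and \eqref{eq:farlower} give a constant $C$ such that $\delta_{f\ot}(\ve)\leq\delta_{g\ot}(\ve)$ for all $t\geq1$ and $\ve\geq Ct$. The second part covers $0\leq\ve\leq Ct$ for large $t$, and \eqref{eq:reflect} covers $\ve<0$.
\end{proof}

\section{Conclusion and Future Work}

Closedness and additivity are the only constraints on the times at which one infinitely divisible guarantee implies another. This remains true for symmetric curves that are nearly Gaussian and whose R\'enyi divergences are finite and far apart. For generic bounded pairs, the only further constraint is the eventual dominance proved in \cite{MPST}. Our examples are existence results with very large parameters, and we do not claim that mechanisms in current use show these patterns.

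Three questions remain open. First, Theorem \ref{thm:settle} does not cover $\ell(f)=\ell(g)<\infty$, and we do not know whether symmetric curves with bounded jumps can have dominance set $\Z$. Second, one can ask which functions arise as $s\mapsto\inf\{t:f^{\otimes s}\geq g\ot\}$. Such a function is nondecreasing and subadditive, and Theorem \ref{thm:main} describes only the set where it lies on or below the diagonal. Third, it would be interesting to know how many outputs are needed to realize a given cofinite semigroup.

\end{document}
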